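\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\nn}{\nonumber}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\ISKL}{I_{\mathrm{SKL}}}
\newcommand{\DSKL}{D_{\mathrm{SKL}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Individual Samples Given the Output of the Gibbs Algorithm: Approximate Independence at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training samples are independent before learning and dependent once the learned hypothesis is known. Individual sample information measures ignore this dependence. We show that for the Gibbs algorithm it is benign, well beyond the temperatures reached by perturbation arguments. For any loss in $[0,1]$, any prior and hypothesis class, and inverse temperature $\gamma=o(n^{5/6})$, the training set conditioned on any output satisfies the Hoeffding, McDiarmid, Efron--Stein, Shearer and Han inequalities, with the constants of an independent sample up to a factor $1+o(1)$. Stability alone gives such a conclusion only for $\gamma=o(\sqrt n)$. We derive three consequences. The first is a single-draw generalization bound in terms of one sample, which is impossible for general algorithms. The second is a sharp bound of order $k^2/n^2$ on the dependence among $k$ samples. The third is an exact criterion: in this range, the individual and joint symmetrized KL informations are asymptotically equivalent if and only if the mutual and lautum informations are. An example shows that the constants in the last two results are attained.
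\end{abstract}

\section{Introduction}\label{sec:intro}

The information-theoretic approach to generalization~\cite{russo,xu} measures overfitting by the dependence between the hypothesis $W$ and the training set $S=(Z_1,\dots,Z_n)$. The individual sample bound of~\cite{bu} replaces $I(W;S)$ by the smaller and more tractable quantity $\sum_i I(W;Z_i)$. The difference between the two is the total correlation of the samples \emph{given} $W$. Discarding it has a price. It is shown in~\cite{haru} that individual sample measures cannot control the generalization gap of a single run, or even its second moment, for general algorithms. That work suggests that such control may be possible for specific algorithms.

The Gibbs algorithm is a natural candidate. Its expected generalization error equals $\ISKL(W;S)/\gamma$, where $\gamma$ is the inverse temperature~\cite{aminian}. Zhu and Bu~\cite{zhubu} proved two equivalences for a fixed learning problem with bounded loss and fixed $\gamma$, as $n\to\infty$:
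\begin{equation}\label{eq:zhubu}
\sum_{i=1}^n\ISKL(W;Z_i)\sim\ISKL(W;S),\quad I(W;S)\sim L(W;S).
\end{equation}
In that regime $W$ becomes independent of $S$. To approach the minimum risk, however, $\gamma$ must grow with $n$. Once $\gamma\gg\sqrt n$, the fluctuations of $\gamma$ times the empirical risk are large, the output can be an almost deterministic function of the data, and \eqref{eq:zhubu} can fail. Given $W$, each sample then interacts with the others with total strength of order $\gamma^2/n$, so the usual weak dependence criteria~\cite{cmt,marton,ekz,ajkpv2} do not apply.

This paper studies the conditional law of $S$ given $W$ in that regime. The main result is that it satisfies the basic inequalities of a product measure, with asymptotically the same constants, whenever $\gamma=o(n^{5/6})$. The only assumption on the model is a bounded loss. The reason is that the interaction, although strong, has a sign: it is described by a posterior covariance matrix. The results are organized as follows.
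\begin{itemize}
\item Section~\ref{sec:non} states the main theorem with explicit constants. It yields a single-draw generalization bound that holds conditionally on the output, and a sharp bound on the dependence among any $k$ samples.
\item Section~\ref{sec:asy} shows that the two equivalences in \eqref{eq:zhubu} hold or fail together for $\gamma=o(n^{5/6})$, and that their relative errors agree within a factor of two, up to a vanishing term.
\item Section~\ref{sec:ex} works out an example that attains these bounds, and shows that neither the Gibbs form nor a restriction on $\gamma$ can be dropped.
\end{itemize}
We do not know whether the exponent $5/6$ is optimal. In particular, the Bayesian choice $\gamma=n$ is not covered.

\section{Preliminaries}\label{sec:pre}

\subsection{Relevant Information Measures}
We write $D(P\Vert Q)$ for the KL divergence and $\DSKL(P\Vert Q)=D(P\Vert Q)+D(Q\Vert P)$. The mutual and lautum informations are $I(X;Y)=D(P_{X,Y}\Vert P_X\otimes P_Y)$ and $L(X;Y)=D(P_X\otimes P_Y\Vert P_{X,Y})$. Their sum is the symmetrized KL information $\ISKL(X;Y)$.

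\subsection{Generalization Error in Supervised Learning}
The hypothesis class $\mathcal W$ and the instance space $\mathcal Z$ are standard Borel spaces, and the loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ is measurable. The samples are i.i.d.\ with law $\mu$ unless stated otherwise. The empirical and population risks are
\begin{equation*}
L_e(w,s)=\frac1n\sum_{i=1}^n\ell(w,z_i),\quad L_\mu(w)=\int\ell(w,z)\,\mu(dz),
\end{equation*}
and $\gen=\E[L_\mu(W)-L_e(W,S)]$. The Gibbs algorithm with prior $\pi$ and inverse temperature $\gamma>0$ is
\begin{equation}\label{eq:gibbs}
P_{W|S=s}(dw)=\frac{e^{-\gamma L_e(w,s)}\pi(dw)}{V(s)},
\end{equation}
where $V(s)$ is the partition function. By~\cite{aminian},
\begin{equation}\label{eq:exact}
\ISKL(W;S)=\gamma\cdot\gen .
\end{equation}
Our object of study is the \emph{data posterior}, the law of $S$ given $W=w$. Bayes' rule defines it for every $w$:
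\begin{equation}\label{eq:post}
P^w(ds)\propto\frac{1}{V(s)}\prod_{i=1}^n e^{-\gamma\ell(w,z_i)/n}\mu(dz_i).
\end{equation}
Its one-sample marginal is denoted by $\nu_w=P_{Z_1|W=w}$.

\subsection{Other Notations}
Let $[n]=\{1,\dots,n\}$, $Z^k=(Z_1,\dots,Z_k)$ and $Z^{-i}=(Z_j)_{j\ne i}$. For a law $P$ on a product space, $P_T$ is its marginal on the coordinates in $T$, and $P_{i|T}$ is the conditional law of coordinate $i$ given those coordinates. Logarithms are natural. We set
\begin{equation}\label{eq:const}
\begin{gathered}
t=\frac\gamma n,\qquad \eps=t^2+2nt^6=\frac{\gamma^2}{n^2}+\frac{2\gamma^6}{n^5},\\
K=\exp\big(2t^2(1+\log n)+8nt^6\big).
\end{gathered}
\end{equation}
The standing assumption of Sections~\ref{sec:non} and~\ref{sec:asy} is
\begin{equation}\label{eq:range}
\gamma\le\min\big\{\tfrac13 n,\ \tfrac34 n^{5/6}\big\}.
\end{equation}
It implies that $\eps\le1/2$ and that $K$ is bounded by an absolute constant.

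\section{Non-asymptotic Results}\label{sec:non}
The proofs for this section are in Appendix~\ref{app:A}.

\subsection{Tensorization Given the Hypothesis}
We work with a class of laws that contains \eqref{eq:post} and is closed under the operations used in the proof.

\begin{definition}
For $r\le n$, let $\mathcal R_r$ be the set of probability measures on $\mathcal Z^r$ of the form $P(ds)\propto V(s)^{-1}\prod_{i=1}^r m_i(dz_i)$, where
\begin{equation}\label{eq:V}
V(s)=\int e^{-t\sum_{i=1}^r\ell(w,z_i)}\lambda(dw)
\end{equation}
and $\lambda,m_1,\dots,m_r$ are finite nonzero measures.
\end{definition}

Conditioning on $k$ coordinates maps $\mathcal R_r$ into $\mathcal R_{r-k}$, because their losses are absorbed into $\lambda$. Reweighting by a product of bounded positive functions of single coordinates preserves $\mathcal R_r$.

The first lemma is the only property of the Gibbs algorithm needed for the main theorem. Given $s,\tilde s\in\mathcal Z^r$, let $s^i$ be $s$ with $z_i$ replaced by $\tilde z_i$, and let $s^{ij}$ have both $z_i$ and $z_j$ replaced.

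\begin{lemma}\label{lem:cov}
For $V$ as in \eqref{eq:V}, there is a positive semidefinite matrix $c(s,\tilde s)$ with diagonal entries at most $\sinh^2t$ and
\begin{equation*}
1+c_{ij}(s,\tilde s)=\frac{V(s)V(s^{ij})}{V(s^i)V(s^j)},\qquad i\ne j .
\end{equation*}
\end{lemma}

The second lemma turns this sign into a variance bound for binary variables. For $x\in\{\pm1\}^r$, let $x^i$ and $x^{ij}$ denote $x$ with the indicated coordinates flipped.

\begin{lemma}\label{lem:cube}
Let $q$ be a strictly positive law on $\{\pm1\}^r$. Suppose that for every $x$ there is a positive semidefinite matrix $c(x)$ with diagonal entries at most $\tau\le1/4$ and
\begin{equation}\label{eq:face}
1+c_{ij}(x)=\frac{q(x^i)q(x^j)}{q(x)q(x^{ij})},\qquad i\ne j .
\end{equation}
If $\eta=\tau/4+r\tau^3/8<1$, then for all $a\in\mathbb R^r$,
\begin{equation*}
\Var_q\Big(\sum_i a_ix_i\Big)\le\frac1{1-\eta}\sum_i a_i^2 .
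\end{equation*}
\end{lemma}

A weak dependence argument would need $r\tau$ to be small. In the proof, positivity disposes of the term of order $r\tau$, and a weighted sum of squares over the two-dimensional faces of the cube cancels the term of order $r\tau^2$. What remains is $r\tau^3$. Since $\tau$ will be of order $t^2$, this gives the exponent $5/6$.

To reach general instance spaces, we take two independent copies of the training set and condition on the unordered pairs of samples. The remaining variables are binary, and Lemma~\ref{lem:cube} applies to them.

\begin{lemma}\label{lem:var}
For $P\in\mathcal R_r$ and bounded measurable $v_1,\dots,v_r$,
\begin{equation*}
\Var_P\Big(\sum_i v_i(Z_i)\Big)\le(1+t^2+2rt^6)\sum_i\Var_P\big(v_i(Z_i)\big).
\end{equation*}
\end{lemma}

Because this bound holds throughout the class, it upgrades to the main theorem.

\begin{theorem}\label{thm:main}
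Assume \eqref{eq:range}. For every $w\in\mathcal W$, the data posterior $P=P^w$ has the following properties.
\begin{enumerate}
\item[(a)] For all measurable $g_1,\dots,g_n\ge0$,
\begin{equation}\label{eq:holder}
\E_P\prod_{i=1}^n g_i(Z_i)\le\prod_{i=1}^n\big(\E_P\,g_i(Z_i)^{1+\eps}\big)^{\frac1{1+\eps}}.
\end{equation}
\item[(b)] For every $A\subseteq[n]$ of size $m\ge1$, every law $Q$ on $\mathcal Z^A$ and every $k\le m$,
\begin{equation}\label{eq:shearer}
\frac1{\binom mk}\sum_{\substack{T\subseteq A\\|T|=k}}D(Q_T\Vert P_T)\le(1+\eps)\frac km D(Q\Vert P_A).
\end{equation}
\item[(c)] For every law $Q$ on $\mathcal Z^n$ with $D(Q\Vert P)<\infty$,
\begin{equation}\label{eq:han}
D(Q\Vert P)\le K\sum_{i=1}^n\E_Q\,D(Q_{i|-i}\Vert P_{i|-i}).
\end{equation}
\end{enumerate}
The same holds if the samples are independent but not identically distributed.
\end{theorem}

For a product measure these statements hold with $\eps=0$ and $K=1$. They are then the factorization of expectations, Shearer's inequality and Han's inequality. The usual consequences follow.

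\begin{corollary}\label{cor:conc}
Let $f$ be a measurable function on $\mathcal Z^n$ that changes by at most $b_i$ when $z_i$ is changed. For every $w$ and $u>0$, under $P=P^w$,
\begin{align*}
\Var_P(f)&\le K\sum_i\E_P\Var_P(f\,|\,Z^{-i}),\\
P(f-\E_Pf\ge u)&\le\exp\Big(-\frac{2u^2}{K\sum_ib_i^2}\Big).
\end{align*}
Moreover, resampling a uniformly chosen coordinate from its conditional law under $P$ contracts $D(\cdot\Vert P)$ by a factor $1-1/(Kn)$.
\end{corollary}

\subsection{Generalization of a Single Draw}
Let $L_{\nu_w}(w)=\int\ell(w,z)\,\nu_w(dz)$ be the risk of $w$ under the individual sample posterior. It predicts the realized training error to within the Hoeffding rate.

\begin{corollary}\label{cor:gen}
For every $w$ and $\delta\in(0,1)$, with probability at least $1-\delta$ conditionally on $W=w$,
\begin{equation}\label{eq:hoeff}
|L_e(w,S)-L_{\nu_w}(w)|\le\sqrt{\frac{(1+\eps)\log(2/\delta)}{2n}}.
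\end{equation}
On the same event,
\begin{align}\label{eq:single}
|L_\mu(w)-L_e(w,S)|&\le\sqrt{\tfrac12D(\nu_w\Vert\mu)}\nn\\
&\quad+\sqrt{\frac{(1+\eps)\log(2/\delta)}{2n}}.
\end{align}
In addition,
\begin{equation}\label{eq:square}
\E\big[(L_\mu(W)-L_e(W,S))^2\big]\le\frac{I(W;Z_1)}2+\frac{1+\eps}{4n}.
\end{equation}
\end{corollary}

\begin{remark}
Inequalities of the form \eqref{eq:single} and \eqref{eq:square} are false for general algorithms~\cite{haru}. Stability gives unconditional high-probability bounds of order $\gamma/n+1/\sqrt n$ for the Gibbs algorithm~\cite{riva}, and the first term dominates when $\gamma\gg\sqrt n$. By \eqref{eq:hoeff}, whatever exceeds the order $1/\sqrt n$ is a bias determined by $w$ and $\nu_w$. This holds for every output, however unlikely.
\end{remark}

\subsection{Dependence Among $k$ Samples}
The total correlation of $k$ samples given $W=w$ is
\begin{equation*}
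C_k(w)=D\big(P_{Z^k|W=w}\,\Vert\,\nu_w^{\otimes k}\big).
\end{equation*}
Its mean is the information that individual samples miss:
\begin{equation}\label{eq:ck}
\E\,C_k(W)=I(W;Z^k)-kI(W;Z_1).
\end{equation}

\begin{theorem}\label{thm:chaos}
Assume \eqref{eq:range}. For every $w$ and $2\le k\le n$,
\begin{equation}\label{eq:chaos}
C_k(w)\le(1+\eps)\frac{k(k-1)}{n(n-1)}\,C_n(w).
\end{equation}
In particular, $\E\,C_k(W)\le(1+\eps)(k/n)^2I(W;S)$.
\end{theorem}

Exchangeability alone gives \eqref{eq:chaos} with a factor of order $k/n$. For a finite class, Theorem~\ref{thm:chaos} shows that any $k=o\big(n/\sqrt{\log|\mathcal W|}\big)$ samples are asymptotically independent given the output, on average over $W$.

\section{Asymptotic Results}\label{sec:asy}
In this section the spaces, the loss, the prior and the data distribution may all change with $n$.

\subsection{Asymptotics of the Data Posterior}
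The following is immediate from \eqref{eq:const}.

\begin{corollary}\label{cor:asy}
If $\gamma=o(n^{5/6})$, then $\eps\to0$ and $K\to1$. Thus the constants in Theorem~\ref{thm:main} and Corollaries~\ref{cor:conc} and~\ref{cor:gen} tend to those of an independent sample, uniformly over learning problems and outputs.
\end{corollary}

The data posterior itself need not be close to a product measure. In Section~\ref{sec:ex} its total correlation stays bounded away from zero.

\subsection{Asymptotics of the Gap}
Suppose that $n\ge2$ and $\ISKL(W;S)>0$. The relative errors of the two equivalences in \eqref{eq:zhubu} are
\begin{align*}
\Gamma&=\frac{\ISKL(W;S)-\sum_i\ISKL(W;Z_i)}{\ISKL(W;S)},\\
\Lambda&=\frac{L(W;S)-I(W;S)}{\ISKL(W;S)}.
\end{align*}
In~\cite{zhubu} they are shown to vanish by two separate expansions. In fact each controls the other.

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:range}. Then
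\begin{equation}\label{eq:gap}
\tfrac12\Gamma-t-\eps\le\Lambda\le\Gamma+t,
\end{equation}
and for $2\le k\le n$,
\begin{equation}\label{eq:gapchaos}
\E\,C_k(W)\le\frac{1+\eps}4\Big(\frac kn\Big)^2(\Gamma+t)\,\ISKL(W;S).
\end{equation}
Consequently, if $\gamma=o(n^{5/6})$, then
\begin{equation*}
\gen\sim\frac1\gamma\sum_{i=1}^n\ISKL(W;Z_i)\iff I(W;S)\sim L(W;S).
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:B}. The lower bound in \eqref{eq:gap} is the part that needs Theorem~\ref{thm:main}. It is a counterpart of the Gaussian log-Sobolev deficit estimate under a Poincar\'e inequality in~\cite{fil}. Inequality \eqref{eq:gapchaos} gives the gap an operational meaning, as a bound on the conditional dependence within any subset of the samples.

\subsection{Comparison with Results on Dependent Variables}
Approximate tensorization is known under Dobrushin-type conditions~\cite{cmt,marton}. Related inequalities hold when the Hessian of the Hamiltonian has small operator norm~\cite{ekz,ajkpv2}. For the example in Section~\ref{sec:ex}, both the Dobrushin sum and this norm are of order $\gamma^2/n$, which may be as large as a constant times $n^{2/3}$ under \eqref{eq:range}.

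In continuous space, a convex interaction of any strength is handled by the Brascamp--Lieb inequality~\cite{bl}, and the rate $k^2/n^2$ of Theorem~\ref{thm:chaos} was found by Lacker~\cite{lacker} for mean field Gibbs measures. Those results need a differentiable structure. Here $\mathcal Z$ is arbitrary, and the interaction $\log V$ is in general neither pairwise nor of low rank.

Our proof builds on three known ideas. Lemma~\ref{lem:cube} uses the discrete Bochner method of~\cite{bcdp}. The closest application is~\cite{kko}, which obtains a spectral gap for pair potentials $\phi$ such that $1-e^{-\phi}$ is positive definite. Lemma~\ref{lem:cov} gives only the analogue of positivity of $e^{\phi}-1$, which is weaker, and the weight $h$ in Appendix~\ref{app:A} is designed to make it suffice. Passing to two copies is the duplication device of~\cite{ginibre}, and resembles the supersample of~\cite{sz}. The step from variance bounds under all product reweightings to entropy bounds is the entropic independence argument of~\cite{ajkpv}, for which we include a short proof.

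\section{Example}\label{sec:ex}
The computations are in Appendix~\ref{app:C}.

\textbf{Choosing between two tied hypotheses.} Let $\mu$ and $\pi$ be uniform on $\{\pm1\}$, and let $\ell(w,z)=(1-wz)/2$. First take $\gamma=2\kappa\sqrt n$ and let $n\to\infty$. For small $\kappa$, the limits are
\begin{equation}\label{eq:small}
\begin{aligned}
\Gamma&=\kappa^2+O(\kappa^4),& \Lambda&=\tfrac12\kappa^2+O(\kappa^4),\\
n^2C_2&=\tfrac12\kappa^4+O(\kappa^6),& C_n&=\tfrac14\kappa^4+O(\kappa^6).
\end{aligned}
\end{equation}
Hence the constant $1/2$ in \eqref{eq:gap} and the leading constant $1$ in \eqref{eq:chaos} cannot be improved.

Next take $\sqrt n\ll\gamma\ll n^{5/6}$. Then $\Gamma\to1$ and $\Lambda\to1$, so both equivalences in \eqref{eq:zhubu} fail and the upper bound in \eqref{eq:gap} is attained. Both $C_n$ and $n^2C_2$ converge to positive constants, so \eqref{eq:chaos} still has the right order.

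\textbf{Stability is not enough.} For the same data, let $W\in\{\pm1\}^n$ have law proportional to $\cosh(t\sum_iw_iz_i)$ given $S=s$. Changing one sample changes this law by a factor of at most $e^{2t}$, as for the Gibbs algorithm. Given $W=w$, each $Z_i$ is uniform, but
\begin{equation}\label{eq:dp}
\Var\Big(\sum_iw_iZ_i\,\Big|\,W=w\Big)=n\big(1+(n-1)\tanh^2t\big).
\end{equation}
The conclusion of Lemma~\ref{lem:var} therefore fails by an unbounded factor as soon as $\gamma\gg\sqrt n$.

\textbf{The temperature must be restricted.} There are a constant $C$ and Gibbs algorithms with $\gamma=Cn$ and independent, non-identically distributed samples for which a sum of $n$ signs has variance of order $n^2$ under a data posterior. So Theorem~\ref{thm:main} does not extend to all $\gamma=O(n)$.

\onecolumn
\appendices
\section{Non-asymptotic Results}\label{app:A}
Throughout, $\eps_r=t^2+2rt^6$ for $r\le n$. By \eqref{eq:range} we have $t\le1/3$ and $rt^6\le(3/4)^6<0.178$, so $\eps_r\le\eps\le1/2$.

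\subsection{Proof of Lemma~\ref{lem:cov}}
\begin{proof}
Let $\lambda_s(dw)=V(s)^{-1}e^{-t\sum_i\ell(w,z_i)}\lambda(dw)$ and
\begin{equation*}
\rho_i(w)=\frac{V(s)}{V(s^i)}\,e^{-t(\ell(w,\tilde z_i)-\ell(w,z_i))}.
\end{equation*}
Under the probability measure $\lambda_s$ we have $\E\rho_i=1$ and, for $i\ne j$, $\E[\rho_i\rho_j]=V(s)V(s^{ij})/(V(s^i)V(s^j))$. Take $c(s,\tilde s)$ to be the covariance matrix of $(\rho_1,\dots,\rho_r)$. Each $\rho_i$ lies in an interval $[a,ae^{2t}]$, so $\E[(\rho_i-a)(ae^{2t}-\rho_i)]\ge0$. This gives
\begin{equation*}
\Var(\rho_i)\le(1-a)(ae^{2t}-1)\le\frac{(e^{2t}-1)^2}{4e^{2t}}=\sinh^2t .\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cube}}
\begin{proof}
For a function $f$ on the cube, put $\nabla_if(x)=f(x^i)-f(x)$ and
\begin{equation*}
u_i(x)=\sqrt{\frac{q(x^i)}{q(x)}}\,\nabla_if(x),\qquad \mathcal Lf=\sum_iu_i .
\end{equation*}
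The operator $-\mathcal L$ is self-adjoint on $L^2(q)$, with quadratic form
\begin{equation*}
\mathcal E(f)=-\E_q[f\mathcal Lf]=\frac12\sum_i\sum_x\sqrt{q(x)q(x^i)}\,(\nabla_if(x))^2 .
\end{equation*}
Its kernel consists of the constants. We bound $\E_q(\mathcal Lf)^2=\sum_{i,j}\E_q[u_iu_j]$ from below.

\emph{Diagonal terms.} By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:diag}
\E_q|u|^2=\frac12\sum_i\sum_x\big(q(x)+q(x^i)\big)(\nabla_if(x))^2\ge2\mathcal E(f).
\end{equation}

\emph{A sum of squares.} Fix $i\ne j$, and define
\begin{equation*}
y_{ij}(x)=\sqrt{1+c_{ij}(x)},\qquad h(y)=\frac{4y}{(1+y)(1+y^2)} .
\end{equation*}
By \eqref{eq:face}, flipping $x_i$ or $x_j$ replaces $y_{ij}$ by $1/y_{ij}$. Since $h(1/y)=yh(y)$, the function $\sqrt y\,h(y)$ is unchanged by this replacement. Hence the positive weight
\begin{equation*}
k_{ij}(x)=\sqrt{q(x^i)q(x^j)}\;h(y_{ij})=\big(q(x)q(x^i)q(x^j)q(x^{ij})\big)^{1/4}\sqrt{y_{ij}}\;h(y_{ij})
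\end{equation*}
is constant on each face $\{x,x^i,x^j,x^{ij}\}$. The sum of $\nabla_if\,\nabla_jf$ over the four corners of that face equals
\begin{equation*}
\big(f(x)-f(x^i)-f(x^j)+f(x^{ij})\big)^2 .
\end{equation*}
Therefore
\begin{equation}\label{eq:sos}
\E_q\big[h(y_{ij})u_iu_j\big]=\sum_xk_{ij}(x)\nabla_if(x)\nabla_jf(x)\ge0 .
\end{equation}

\emph{The remainder.} Clearing denominators verifies the identity
\begin{equation}\label{eq:h}
1-h(y)=\frac{y^2-1}4-(y^2-1)^3R(y),\qquad R(y)=\frac{y^2+4y+5}{4(1+y)^4(1+y^2)},
\end{equation}
which has no term of second order in $y^2-1$. Writing $y^2+4y+5=(1+y)^2+2(1+y)+2$ shows that $R$ is positive and decreasing for $y>0$. Since $c(x)$ is positive semidefinite, $|c_{ij}|\le\tau\le1/4$. Thus $y_{ij}\ge\sqrt3/2$ and $R(y_{ij})\le R(\sqrt3/2)<1/8$. At every $x$ we obtain
\begin{equation*}
\sum_{i\ne j}\big(1-h(y_{ij})\big)u_iu_j
\ge\frac14\sum_{i,j}c_{ij}u_iu_j-\frac14\sum_ic_{ii}u_i^2-\frac{\tau^3}8\Big(\sum_i|u_i|\Big)^2\ge-\eta|u|^2 .
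\end{equation*}
Combining this with \eqref{eq:sos} and \eqref{eq:diag},
\begin{equation*}
\E_q(\mathcal Lf)^2\ge(1-\eta)\E_q|u|^2\ge2(1-\eta)\mathcal E(f).
\end{equation*}
Applied to eigenfunctions, this shows that every nonzero eigenvalue of $-\mathcal L$ is at least $2(1-\eta)$. Hence $\Var_q(f)\le\mathcal E(f)/(2(1-\eta))$ for all $f$. For $f(x)=\sum_ia_ix_i$ we have $(\nabla_if)^2=4a_i^2$. Also $\sum_x\sqrt{q(x)q(x^i)}\le1$ by Cauchy--Schwarz, so $\mathcal E(f)\le2\sum_ia_i^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}
\begin{proof}
Let $S,\tilde S$ be independent with law $P$. Their joint law has density $\omega(s,\tilde s)\propto1/(V(s)V(\tilde s))$ with respect to $M=(\bigotimes_im_i)^{\otimes2}$. For $x\in\{\pm1\}^r$, let $T_x$ exchange $z_i$ and $\tilde z_i$ at the indices where $x_i=-1$. Each $T_x$ preserves $M$. For fixed $(s,\tilde s)$, define
\begin{equation*}
\bar\omega(s,\tilde s)=2^{-r}\sum_x\omega(T_x(s,\tilde s)),\qquad q(x)=\frac{\omega(T_x(s,\tilde s))}{2^r\,\bar\omega(s,\tilde s)} .
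\end{equation*}
Then $q$ is a strictly positive law on the cube, and $q(x)=q(-x)$.

We check the hypothesis of Lemma~\ref{lem:cube}. Fix $x$ and write $T_x(s,\tilde s)=(s',s'')$. Let $c'=c(s',s'')$ and $c''=c(s'',s')$ be the matrices of Lemma~\ref{lem:cov}. For $i\ne j$,
\begin{equation*}
\frac{q(x^i)q(x^j)}{q(x)q(x^{ij})}=(1+c'_{ij})(1+c''_{ij}).
\end{equation*}
So \eqref{eq:face} holds with $c(x)=c'+c''+c'\circ c''$, where $\circ$ is the entrywise product. This matrix is positive semidefinite by the Schur product theorem. Its diagonal entries are at most $\cosh^4t-1$. The ratio $(\cosh^4t-1)/t^2$ is increasing and is below $2.2$ at $t=1/3$, so we may take $\tau=2.2t^2\le1/4$. Then
\begin{equation*}
\eta=0.55t^2+1.331rt^6\le0.3,\qquad \frac1{1-\eta}\le1+\frac{\eta}{0.7}\le1+\eps_r .
\end{equation*}

Put $a_i=v_i(z_i)-v_i(\tilde z_i)$, so that $a_i\circ T_x=x_ia_i$. Since $q$ is even, $\sum_ia_ix_i$ has mean zero under $q$. Using the invariance of $M$, then Lemma~\ref{lem:cube}, and then invariance again,
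\begin{align*}
2\Var_P\Big(\sum_iv_i(Z_i)\Big)&=\int\Big(\sum_ia_i\Big)^2\omega\,dM=\int\E_q\Big(\sum_ia_ix_i\Big)^2\bar\omega\,dM\\
&\le(1+\eps_r)\int\sum_ia_i^2\,\bar\omega\,dM=(1+\eps_r)\int\sum_ia_i^2\,\omega\,dM .
\end{align*}
The last integral equals $2\sum_i\Var_P(v_i(Z_i))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:post}, $P^w\in\mathcal R_n$, whether or not the samples are identically distributed.

\emph{(a)} We prove the inequality for every $P\in\mathcal R_r$, with exponent $p=1+\eps_r$. Let $f_1,\dots,f_r$ be bounded above and bounded away from zero, with $\E_Pf_i(Z_i)=1$. For $\theta\in[0,1]$, set
\begin{equation*}
\Phi(\theta)=\log\E_P\prod_i\big(1+\theta(f_i(Z_i)-1)\big)^{1/p},\qquad v_i=\frac{f_i-1}{1+\theta(f_i-1)} .
\end{equation*}
Let $P_\theta\in\mathcal R_r$ be $P$ reweighted by the product inside the expectation. By Lemma~\ref{lem:var},
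\begin{equation*}
\Phi''(\theta)=\frac1{p^2}\Var_{P_\theta}\Big(\sum_iv_i(Z_i)\Big)-\frac1p\sum_i\E_{P_\theta}v_i(Z_i)^2\le0 .
\end{equation*}
Since $\Phi(0)=\Phi'(0)=0$, we get $\Phi(1)\le0$. By homogeneity and monotone limits,
\begin{equation}\label{eq:holder2}
\E_P\prod_if_i(Z_i)^{1/p}\le\prod_i\big(\E_Pf_i(Z_i)\big)^{1/p}
\end{equation}
for all measurable $f_i\ge0$. Taking $f_i=g_i^p$ and $r=n$ gives \eqref{eq:holder}.

\emph{Entropy form.} For any law $Q$ and any $f_i$ with bounded logarithms, the Donsker--Varadhan formula and \eqref{eq:holder2} give
\begin{equation*}
D(Q\Vert P)\ge\frac1p\sum_i\big(\E_Q\log f_i(Z_i)-\log\E_Pf_i(Z_i)\big).
\end{equation*}
Taking the supremum over each $f_i$ yields
\begin{equation}\label{eq:subadd}
\sum_{i=1}^rD(Q_i\Vert P_i)\le(1+\eps_r)D(Q\Vert P),\qquad P\in\mathcal R_r .
\end{equation}
Setting some $f_i$ equal to $1$ shows that every marginal of $P$ satisfies \eqref{eq:holder2}, and therefore \eqref{eq:subadd}, with the same constant.

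\emph{(b)} We may assume $D(Q\Vert P_A)<\infty$. Let $D_k$ denote the left side of \eqref{eq:shearer}, so that $D_0=0$ and $D_m=D(Q\Vert P_A)$. Fix $T\subseteq A$ of size $k<m$. Given $Z_T$, the remaining coordinates have a law in $\mathcal R_{n-k}$ under $P$. Apply \eqref{eq:subadd} to its marginal on $A\setminus T$, and integrate over $Q_T$. By the chain rule,
\begin{equation*}
\sum_{i\in A\setminus T}\big(D(Q_{T\cup\{i\}}\Vert P_{T\cup\{i\}})-D(Q_T\Vert P_T)\big)\le(1+\eps_{n-k})\big(D_m-D(Q_T\Vert P_T)\big).
\end{equation*}
Averaging over $T$ gives
\begin{equation}\label{eq:rec}
D_{k+1}\le D_k+\frac{1+\eps_{n-k}}{m-k}\,(D_m-D_k).
\end{equation}
We prove $D_k\le pkD_m/m$ by induction, where now $p=1+\eps$. The cases $k=0$ and $k=m$ are trivial. For $k\le m-2$, replace $1+\eps_{n-k}$ by $p$ in \eqref{eq:rec}. The right side is then nondecreasing in $D_k$, because $p\le2\le m-k$. Hence
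\begin{equation*}
D_{k+1}\le\frac{pk}mD_m+\frac p{m-k}\Big(1-\frac{pk}m\Big)D_m\le\frac{p(k+1)}mD_m .
\end{equation*}

\emph{(c)} Take $A=[n]$ and iterate \eqref{eq:rec} for $k=0,\dots,n-2$:
\begin{equation*}
D_n-D_{n-1}\ge D_n\prod_{r=2}^n\Big(1-\frac{1+\eps_r}r\Big)=\frac{D_n}n\prod_{r=2}^n\Big(1-\frac{\eps_r}{r-1}\Big).
\end{equation*}
We have $1-x\ge e^{-2x}$ on $[0,1/2]$, and $\sum_{r=2}^n\eps_r/(r-1)\le t^2(1+\log n)+4nt^6$. Therefore
\begin{equation}\label{eq:last}
D_n-D_{n-1}\ge\frac{D_n}{Kn}.
\end{equation}
By the chain rule, $n(D_n-D_{n-1})$ is the sum on the right side of \eqref{eq:han}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:conc}}
\begin{proof}
Apply \eqref{eq:han} to $Q\propto e^{\theta f}P$. Dividing by $\theta^2$ and letting $\theta\to0$ gives the variance bound.

For general $\theta$, the law $Q_{i|-i}$ is an exponential tilt of $P_{i|-i}$ by a function with range at most $|\theta|b_i$. Their divergence is therefore at most $\theta^2b_i^2/8$. With $\psi(\theta)=\log\E_Pe^{\theta(f-\E_Pf)}$, we obtain
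\begin{equation*}
\theta\psi'(\theta)-\psi(\theta)=D(Q\Vert P)\le\frac{K\theta^2}8\sum_ib_i^2 .
\end{equation*}
Integrating $(\psi/\theta)'$ gives $\psi(\theta)\le K\theta^2\sum_ib_i^2/8$ for $\theta>0$, and Chernoff's bound gives the tail estimate.

Finally, one resampling step maps $Q$ to $\frac1n\sum_iQ_{-i}P_{i|-i}$. By convexity its divergence from $P$ is at most $D_{n-1}$, and \eqref{eq:last} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gen}}
\begin{proof}
Under $P^w$, the variables $X_i=\ell(w,Z_i)-L_{\nu_w}(w)$ are centered and have range at most $1$. By \eqref{eq:holder} and Hoeffding's lemma,
\begin{equation*}
\E_{P^w}e^{\theta\sum_iX_i}\le\prod_i\big(\E_{P^w}e^{(1+\eps)\theta X_i}\big)^{1/(1+\eps)}\le e^{n(1+\eps)\theta^2/8}.
\end{equation*}
Chernoff's bound gives \eqref{eq:hoeff}. Pinsker's inequality gives $|L_\mu(w)-L_{\nu_w}(w)|^2\le D(\nu_w\Vert\mu)/2$, and \eqref{eq:single} follows. By Lemma~\ref{lem:var}, $\Var_{P^w}(L_e(w,S))\le(1+\eps)/(4n)$. Adding the squared bias to this variance and using $\E D(\nu_W\Vert\mu)=I(W;Z_1)$ proves \eqref{eq:square}.
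\end{proof}

\subsection{Proof of Theorem~\ref{thm:chaos}}
\begin{proof}
Fix $w$. The law $P=P^w$ is exchangeable. Its density with respect to $\mu^{\otimes n}$ is bounded above and away from zero, so all divergences below are finite. For $1\le j\le n-1$, let
\begin{equation*}
e_j(w)=I(Z^j;Z_n\,|\,W=w).
\end{equation*}
The chain rule and exchangeability give $C_k(w)=\sum_{j=1}^{k-1}e_j(w)$.

For $j\le m\le n-1$, apply \eqref{eq:shearer} with $A=[m]$ and with $Q$ the law of $Z^m$ given $Z_n=z$ under $P$. This $Q$ is exchangeable, so all subsets of size $j$ contribute equally. Integrating over $z\sim\nu_w$ gives
\begin{equation}\label{eq:chord}
\frac{e_j(w)}j\le(1+\eps)\frac{e_m(w)}m .
\end{equation}
Now $B=C_k(w)/\binom k2$ is the average of $e_j(w)/j$ over $j<k$, with weights proportional to $j$. By \eqref{eq:chord}, $mB\le(1+\eps)e_m(w)$ for every $m\ge k$. Hence
\begin{equation*}
\binom n2B=C_k(w)+\sum_{m=k}^{n-1}mB\le(1+\eps)C_n(w),
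\end{equation*}
which is \eqref{eq:chaos}. The last assertion follows from \eqref{eq:ck}.
\end{proof}

\section{Asymptotic Results}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:gap}}
\begin{proof}
Write
\begin{equation*}
J=\ISKL(W;S),\quad J_1=n\ISKL(W;Z_1),\quad a=2nI(W;Z_1),\quad b=2nI(W;Z_1|Z^{-1}).
\end{equation*}

\emph{Comparing $a$ with $J_1$ and $b$ with $J$.} For $\rho=e^u$,
\begin{equation*}
2(\rho\log\rho-\rho+1)-(\rho-1)\log\rho=\Big(\coth\frac u2-\frac2u\Big)(\rho-1)\log\rho ,
\end{equation*}
and $|\coth x-1/x|\le|x|/3$. Consequently,
\begin{equation}\label{eq:half}
\Big|\log\frac{dP}{dQ}\Big|\le2t\quad\Longrightarrow\quad|2D(P\Vert Q)-\DSKL(P\Vert Q)|\le\frac t3\DSKL(P\Vert Q).
\end{equation}
Changing one sample changes the density \eqref{eq:gibbs} by a factor of at most $e^{2t}$, and this bound survives averaging. So \eqref{eq:half} applies to the pairs $(P_{W|Z_1},P_W)$ and $(P_{W|S},P_{W|Z^{-1}})$.

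For the second pair, the log density ratio is $-t\ell(w,z_1)$ plus a function of $(w,z^{-1})$ plus a function of $s$. Each of these two functions has the same mean whether $W$ is drawn from $P_{W|S}$ or from $P_{W|Z^{-1}}$. By \eqref{eq:exact},
\begin{equation*}
\E\,\DSKL(P_{W|S}\Vert P_{W|Z^{-1}})=t\big(\E L_\mu(W)-\E\ell(W,Z_1)\big)=t\cdot\gen=J/n .
\end{equation*}
It follows that
\begin{equation}\label{eq:ab}
|a-J_1|\le\frac t3J_1,\qquad|b-J|\le\frac t3J .
\end{equation}

\emph{Bounding the mutual information.} Since the samples are independent, $b-a=2n\,\E\,e_{n-1}(W)\ge0$. With \eqref{eq:ab} and $t\le1/3$, this gives $J_1\le\frac54J$. Summing \eqref{eq:chord} over $j<k$, with $m=n-1$,
\begin{equation}\label{eq:ckb}
\E\,C_k(W)\le(1+\eps)\frac{k(k-1)}{4n(n-1)}\,(b-a).
\end{equation}
By \eqref{eq:ab}, $b-a\le J-J_1+\frac t3(J+J_1)\le(\Gamma+t)J$. This proves \eqref{eq:gapchaos}.

By \eqref{eq:ck}, $2I(W;S)=a+2\E\,C_n(W)$. So \eqref{eq:ckb} with $k=n$ gives
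\begin{equation*}
a\le2I(W;S)\le\frac{a+b}2+\frac{\eps b}2 .
\end{equation*}
Since $\Lambda=1-2I(W;S)/J$ and $\Gamma=1-J_1/J$, substituting \eqref{eq:ab} yields
\begin{equation*}
\frac\Gamma2-\frac38t-\frac59\eps\le\Lambda\le\Gamma+\frac5{12}t,
\end{equation*}
which implies \eqref{eq:gap}. If $\gamma=o(n^{5/6})$, then $t,\eps\to0$, so $\Gamma\to0$ if and only if $\Lambda\to0$. By \eqref{eq:exact}, this is the stated equivalence.
\end{proof}

\section{Examples}\label{app:C}

\subsection{Choosing between two tied hypotheses}
Let $M_n=\tanh\big(\frac t2\sum_iZ_i\big)$. Then $P_{W|S}(w|S)=(1+wM_n)/2$ and $W$ is uniform. By symmetry, $C_k(w)$ does not depend on $w$. Put $a_n=\E[WZ_1]=\E[M_n\sum_iZ_i]/n$ and
\begin{equation*}
\varphi(x)=\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x)=\tfrac12x^2+\tfrac1{12}x^4+O(x^6).
\end{equation*}
Since $\gen=a_n/2$, we have
\begin{equation*}
\ISKL(W;S)=\frac{\gamma a_n}2,\quad\ISKL(W;Z_1)=a_n\operatorname{artanh}a_n,\quad I(W;S)=\E\varphi(M_n),\quad I(W;Z_1)=\varphi(a_n).
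\end{equation*}
Given $W=w$, the pair $(Z_1,Z_2)$ has density $1+wa_n(z_1+z_2)$ with respect to $\mu^{\otimes2}$. The product of its marginals has the additional term $a_n^2z_1z_2$. As $0<a_n\le n^{-1/2}$, this gives $C_2\sim a_n^4/2$.

Let $G$ be standard normal. If $\gamma=2\kappa\sqrt n$, the central limit theorem gives
\begin{equation*}
\sqrt n\,a_n\to\alpha=\E[G\tanh(\kappa G)]=\kappa-\kappa^3+O(\kappa^5).
\end{equation*}
Therefore
\begin{align*}
\ISKL(W;S)&\to\kappa\alpha=\kappa^2-\kappa^4+O(\kappa^6),\\
n\ISKL(W;Z_1),\ 2nI(W;Z_1)&\to\alpha^2=\kappa^2-2\kappa^4+O(\kappa^6),\\
2I(W;S)&\to2\E\varphi(\tanh(\kappa G))=\kappa^2-\tfrac32\kappa^4+O(\kappa^6),
\end{align*}
and \eqref{eq:small} follows.

If $\gamma\gg\sqrt n$, then $\sqrt n\,a_n\to\alpha=\E|G|$ and $I(W;S)\to\log2$. Thus $\ISKL(W;S)\to\infty$ while $n\ISKL(W;Z_1)$ and $I(W;S)$ stay bounded, so $\Gamma,\Lambda\to1$. Also $C_n\to\log2-\alpha^2/2\approx0.37$ and $n^2C_2\to\alpha^4/2\approx0.20$.

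\subsection{Stability is not enough}
Here $P(w|s)=2^{-n}\cosh(t\sum_iw_iz_i)/\cosh^nt$, and the same formula gives $P(s|w)$. Given $W=w$, the vector $(w_iZ_i)_i$ is therefore an equal mixture of two i.i.d.\ laws, with coordinate means $\tanh t$ and $-\tanh t$. Each coordinate has mean zero and each pair has covariance $\tanh^2t$. This gives \eqref{eq:dp}.

\subsection{The temperature must be restricted}
There are $h_0>0$ and arbitrarily large $4$-regular graphs $([n],E)$ in which every set of $k\le n/2$ vertices has at least $h_0k$ boundary edges~\cite{hlw}. Orient the edges arbitrarily. Let $Z_i=(i,X_i)$, where the $X_i$ are independent uniform signs. Let $\mathcal W=\{0\}\cup\{\pm1\}^E$. The prior gives mass $1/2$ to $0$ and is uniform on the rest. Define
\begin{equation*}
\ell(w,(i,x))=\frac12-\frac x8\Big(\sum_{e\text{ leaving }i}w_e-\sum_{e\text{ entering }i}w_e\Big)\in[0,1].
\end{equation*}
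Then $\sum_i\ell(w,Z_i)=\frac n2-\frac18\sum_{e=(i,j)}w_e(X_i-X_j)$. Let $N(x)$ be the number of edges whose endpoints have different signs. Averaging over $w$ and using \eqref{eq:post}, the data posterior at $w=0$ is
\begin{equation*}
P^0(x)\propto\frac2{1+\cosh(t/4)^{N(x)}} .
\end{equation*}
Choose the constant $t=C$ so that $\cosh(t/4)^{h_0/4}\ge3$. The two constant configurations have weight $1$. If $|\sum_ix_i|<n/2$, then $N(x)\ge h_0n/4$, so all such configurations together have weight at most $2(2/3)^n$. Since $P^0$ is even,
\begin{equation*}
\Var_{P^0}\Big(\sum_iX_i\Big)\ge(1-o(1))\frac{n^2}4 .
\end{equation*}
By the variance bound derived from \eqref{eq:han} in Corollary~\ref{cor:conc}, inequality \eqref{eq:han} can hold for this law only with $K\ge(1-o(1))n/4$.

\end{document}
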